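\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\NP}{\mathbf{NP}}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\BPP}{\mathbf{BPP}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dD}{\mathcal{D}}
\newcommand{\Ind}[1]{\mathbf{1}(#1)}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\hadv}{\widehat{\operatorname{adv}}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Sharp Limit of Efficient Learning of Networks\\ from Majority Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

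\begin{document}
\maketitle

\begin{abstract}
Under majority dynamics, an agent changes opinion when most of its influencers disagree with it. Chistikov, Estrada, Paterson and Turrini showed that, unless $\NP=\RP$, no efficient learner can find an influencer set that predicts these changes with inverse-polynomially small error. We determine how accurate an efficient learner can be. With $n$ candidate influencers, accuracy $\frac12+(1-\xi)\sqrt{2/(\pi n)}$ is attainable in polynomial time for every fixed $\xi>0$, whereas accuracy $\frac12+(1+\xi)\sqrt{2/(\pi n)}$ is not, unless $\NP=\RP$. The hardness holds on noiseless data, and it persists when the learner may also choose the threshold of the update rule. More generally, suppose that the agent has at most $d$ influencers, where $n^{\Omega(1)}\le d\le n/2$, and that every observed update is decided by a lead of $\beta$. Then the optimal accuracy is $\Phi\bigl(\beta/\sqrt{d(1-d/n)}\bigr)$, up to a factor $1\pm\xi$ in the advantage over $\frac12$, where $\Phi$ is the normal distribution function.
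\end{abstract}

\noindent\textbf{Keywords:} Social Networks, PAC learning, Majority Dynamics, Hardness of Approximation, Randomised Rounding

\section{Introduction}

People often adopt a view once enough of their peers hold it. Threshold models turn this observation into a process on a directed graph \cite{granovetter}, and they underlie much of the algorithmic study of influence \cite{kkt}. To use such a model one needs the graph. In many settings only the opinions are visible, and the graph has to be inferred from the way they change.

Chistikov, Estrada, Paterson and Turrini \cite{source} posed this task in the probably approximately correct (PAC) framework. A learner sees random snapshots of the opinions, each with the reaction of a target agent, and must propose a set of influencers for that agent. Their main result \cite[Theorems 5 and 6]{source} is that, under majority dynamics, an efficient learner would imply $\NP=\RP$.

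That proof sets the permitted error below the probability of a single example, so that the learner has to fit an entire sample. It leaves open whether one can efficiently find a set that is right $99\%$ of the time, or even $51\%$ of the time. We show that neither is possible in the worst case, and we find the point at which the problem becomes tractable.

\subsection{Our Contribution}

The \emph{advantage} of a hypothesis is its accuracy minus $\frac12$. Assuming $\NP\ne\RP$, we prove that the best advantage a polynomial-time learner of influencer sets can guarantee is
\[
\sqrt{\frac{2}{\pi n}},
\]
up to a factor arbitrarily close to $1$. Here $n$ is the number of candidate influencers. Thus the error that is hard to achieve rises from inverse polynomial to $\frac12-O(n^{-1/2})$, and the constant in the second term is optimal.

This is one case of a general formula. Suppose that the target has at most $d\ge n^{\Omega(1)}$ influencers, and that every update is decided by a lead of $\beta$ (Definition~\ref{def:instance}; the value $\beta=1$ imposes no restriction). Put
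\begin{equation}\label{eq:Gamma}
D:=\min\{d,n/2\},\qquad \sigma_*:=\sqrt{D(1-D/n)},\qquad \Gamma:=\Phi(\beta/\sigma_*)-\tfrac12 .
\end{equation}
For every fixed $\xi>0$, guaranteeing advantage $(1+\xi)\Gamma$ in polynomial time would imply $\NP=\RP$ (Theorem~\ref{thm:hard}). This holds even if the learner may return a set of any size, together with any threshold. Conversely, a polynomial-time algorithm attains advantage $(1-\xi)\Gamma$ using the majority rule and at most $d$ influencers (Theorem~\ref{thm:learner}).

The two bounds have a common explanation. Linear programming finds a fractional influencer set that fits the data, and rounding it adds noise of standard deviation at most $\sigma_*$ to every vote. Our reduction shows that an efficient learner cannot avoid this noise.

\subsection{Related Literature}

The closest work is \cite{source}, whose model we use. Its authors had earlier studied exact learning when the opinions can be manipulated \cite{exact}. Qiu et al.\ \cite{qiu} proved hardness of PAC learning the graph and the thresholds of a dynamical system together.

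In learning theory, Pitt and Valiant \cite{pv} showed that threshold functions with weights in $\{0,1\}$ are not properly learnable unless $\NP=\RP$. Like \cite{source}, they argue from the hardness of fitting a whole sample. Halfspaces with real weights are efficiently learnable \cite{behw}, so all of these hardness results, ours included, depend on the learner having to name a set. Weak proper learning of halfspaces is known to be hard in the presence of adversarial noise \cite{fgkp,gr}, but our data contain no noise. On the positive side, the discriminator argument of Hajnal et al.\ \cite{hajnal} gives advantage of order $1/d$ with at most one influencer.

The square-root scale appears in two neighbouring problems. Cheraghchi, H{\aa}stad, Isaksson and Svensson \cite{chis} studied constraint satisfaction with majority constraints of arity $k$. They obtained an advantage of order $k^{-1/2}$ on nearly satisfiable instances by rounding a linear programme, and proved hardness results under the Unique Games Conjecture. Our algorithm follows their plan of rounding and then applying a normal approximation; the steps that give the exact constant are described in Section~\ref{sec:alg}. Charikar, Newman and Nikolov \cite{cnn} showed that it is $\NP$-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt n)$. Their result concerns the worst row of a matrix, while we need the distribution over rows near zero.

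Our reduction borrows two standard devices: the encoding of Label Cover by linear equations, as in Arora, Babai, Stern and Sweedyk \cite{abss}, and a slice of the long code of Bellare, Goldreich and Sudan \cite{bgs}.

\subsection{Paper Structure}

Section~\ref{sec:prelim} sets up the learning problem and the probabilistic tools. Section~\ref{sec:hard} proves the hardness result. Section~\ref{sec:alg} gives the matching algorithm, and Section~\ref{sec:disc} discusses what remains open. Two lemmas are proved in Appendix~\ref{app}.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Social Networks}

We fix a target agent $i$ and a set $N=[n]$ of other agents. An unknown subset $G_i\subseteq N$ contains the \emph{influencers} of $i$. A \emph{labelling} is a vector $z\in\{-1,1\}^N$, where $z_j=1$ if agent $j$ disagrees with $i$ and $z_j=-1$ otherwise. For $F\subseteq N$, write $z(F):=\sum_{j\in F}z_j$. The \emph{$\tau$-margin protocol} is
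\[
f^{+\tau}(z,F):=\begin{cases}\phantom{-}1&\text{if } z(F)>\tau,\\ -1&\text{otherwise,}\end{cases}
\]
where the value $1$ means that $i$ changes opinion. \emph{Majority dynamics} is the case $\tau=0$, denoted by $f^+$. We allow hypotheses with any real $\tau$. These also cover the all-but-$\kappa$ protocols of \cite{source}, because at most $\kappa$ members of $F$ agree with $i$ exactly when $z(F)>|F|-2\kappa-1$.

\subsection{The Social Network Inference Problem}

The learner receives independent \emph{examples} $(z,y)$, where $z$ is drawn from an unknown distribution $\dD$ and $y=f^+(z,G_i)$. For any distribution on pairs $(z,y)$, the \emph{advantage} of a hypothesis $(F,\tau)$ is
\[
\adv(F,\tau):=\PP\bigl[f^{+\tau}(z,F)=y\bigr]-\tfrac12 .
\]
We write $\adv(F)$ when $\tau=0$, and $\hadv(F)$ for the same quantity under the uniform distribution on a sample.

\begin{definition}\label{def:instance}
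Let $1\le\beta\le d\le n$ be integers. An \emph{$(n,d,\beta)$-instance} is a pair $(G_i,\dD)$ such that $|G_i|\le d$ and every $z$ in the support of $\dD$ satisfies
\[
z(G_i)\ge\beta\qquad\text{or}\qquad z(G_i)\le 1-\beta .
\]
We call $\beta$ the \emph{lead}. The learner is told $n$, $d$ and $\beta$.
\end{definition}

Every pair $(G_i,\dD)$ is an $(n,n,1)$-instance, so these parameters give the problem of \cite{source}.

Throughout, $D$, $\sigma_*$ and $\Gamma$ are as in \eqref{eq:Gamma}; note that $D/2\le\sigma_*^2\le D$. Let $\varphi=\Phi'$ be the standard normal density and let $g(a):=\Phi(a)-\frac12$, so that $\Gamma=g(\beta/\sigma_*)$. The function $g$ is increasing, is concave on $[0,\infty)$, and vanishes at $0$. Hence, for $a\ge0$ and $c\ge 1$,
\begin{equation}\label{eq:g}
\tfrac13\min\{1,a\}\le g(a)\le \frac{a}{\sqrt{2\pi}},\qquad g(ca)\le c\,g(a).
\end{equation}

\subsection{Matching Transformations}

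The \emph{matching transformation} \cite{source} of a sample $(z^k,y_k)_{k=1}^m$ is the $m\times n$ matrix with entries $\MM_{kj}=y_kz^k_j$. If $|F|$ is odd, no vote is tied, and so
\begin{equation}\label{eq:odd}
\hadv(F)=\frac1{2m}\sum_{k=1}^m\sgn\Bigl(\sum_{j\in F}\MM_{kj}\Bigr).
\end{equation}

\subsection{Bernoulli Sums}

A \emph{Bernoulli sum} is an integer constant plus a finite sum of independent $\{0,1\}$-valued random variables. Since $-X=(1-X)-1$, the summands may also carry signs. The next lemma collects estimates of the classical Edgeworth type (see \cite{petrov}). We prove them in Appendix~\ref{app} in the uniform form that we need.

\begin{lemma}\label{lem:bern}
Let $S$ be a Bernoulli sum with mean $\mu$, variance $\sigma^2\ge1$ and third central moment $\kappa_3$. Then $|\kappa_3|\le\sigma^2$, and the following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] For every set $I$ of $H\ge0$ consecutive integers,
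\[
\PP[S\in I]\le 2g\Bigl(\frac{H}{2\sigma}\Bigr)+O\Bigl(\frac H{\sigma^{2}}\Bigr).
\]
\item[(b)] We have $|\PP[S\text{ odd}]-\frac12|\le e^{-2\sigma^2}$ and
\[
\EE\bigl[\sgn(S)\,\Ind{S\text{ odd}}\bigr]=g\Bigl(\frac\mu\sigma\Bigr)+\frac{\kappa_3}{6\sigma^3}\,\varphi''\Bigl(\frac\mu\sigma\Bigr)+O\Bigl(\frac1{\sigma^2}\Bigr).
\]
\end{enumerate}
\end{lemma}

We also use two published facts about the number $X$ of marked elements in a uniformly random $h$-element subset of a finite set. First, $X$ is distributed as a Bernoulli sum \cite{vm}. Second, $X$ obeys the Chernoff--Hoeffding bounds for sampling with replacement \cite{hoeffding}. In particular,
\begin{equation}\label{eq:tails}
\PP\bigl[|X-\EE X|\ge ch\bigr]\le2e^{-2c^2h},\qquad
\PP\bigl[X\notin[\tfrac12\EE X,\,2\EE X]\bigr]\le 2e^{-\EE X/8}.
\end{equation}

\section{Hardness for Weakly Learning Influencer Sets Under Majority Dynamics}\label{sec:hard}

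We construct examples in which the true influencers are exactly tied, apart from $\beta$ randomly chosen \emph{swing} agents who decide the outcome. A hypothesis gains an advantage only when its own vote is close enough for the swing agents to matter. The agents are grouped into large blocks, and the examples disturb the vote of a hypothesis in two ways. If the densities of the hypothesis in the blocks violate a certain linear system, its vote is spread over a very large range. If the densities are far from $0$ and $1$, its vote has a large variance. We choose the system so that avoiding both effects is as hard as Label Cover.

\begin{definition}[Label Cover]
An instance consists of a bipartite multigraph $(V,E)$ without isolated vertices, an alphabet $[R]$, and a map $\pi_e:[R]\to[R]$ for each edge $e=(v,w)$, with $v$ on the left and $w$ on the right. An assignment $\Lambda:V\to[R]$ \emph{satisfies} $e$ if $\pi_e(\Lambda(v))=\Lambda(w)$. The \emph{value} of the instance is the largest fraction of edges satisfied by one assignment.
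\end{definition}

By the PCP theorem \cite{as,almss} and parallel repetition \cite{raz}, for every $\zeta>0$ there is an $R$ for which it is $\NP$-hard to distinguish value $1$ from value at most $\zeta$. We may assume $R\ge1/\zeta$. Indeed, adding a new symbol that every $\pi_e$ treats like the symbol $1$, and that no $\pi_e$ outputs, does not change the value.

\subsection{The Linear System}

Fix a rational $\zeta\in(0,\frac1{20}]$, a Label Cover instance with $R\ge1/\zeta$, and an integer $s$ with $1\le s\le R-1$. Put $\rho:=s/R$. There are three kinds of \emph{blocks}:
\begin{itemize}
\item one \emph{anchor block}, indexed by $0$;
\item a \emph{symbol block} $(v,a)$ for every $v\in V$ and $a\in[R]$;
\item a \emph{code block} $(e,T,c)$ for every $e\in E$, every $s$-element set $T\subseteq[R]$, and every $c\in\{1,\dots,\lceil3/\zeta\rceil\}$.
\end{itemize}
Let $K=\lceil3/\zeta\rceil\binom Rs|E|$ be the number of code blocks. Since $|V|\le2|E|$, $\binom Rs\ge R$ and $\rho\binom Rs\ge1$, we have
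\begin{equation}\label{eq:count}
1+R|V|\le\zeta K,\qquad 1+|V|\le\zeta\rho K .
\end{equation}
Each block $B$ has a variable $x_B$, and the equations are
\begin{align}
\textstyle\sum_{a\in[R]}x_{v,a}&=x_0 &&\text{for } v\in V,\label{eq:E1}\\
\textstyle\sum_{a\in\pi_e^{-1}(b)}x_{v,a}&=x_{w,b} &&\text{for } e=(v,w)\in E,\ b\in[R],\label{eq:E2}\\
\textstyle\sum_{b\in T}x_{w,b}&=x_{e,T,c} &&\text{for each code block } (e,T,c),\ e=(v,w).\label{eq:E3}
\end{align}
Write this system as $Ax=0$. Each row $A_r$ has entries in $\{-1,0,1\}$, of which at most $R+1$ are nonzero. For fixed $R$ and $\zeta$ there are $O(|E|)$ rows.

When the value is small, every approximate solution is far from integral on the code blocks.

\begin{lemma}\label{lem:frac}
Suppose that the value is at most $\zeta$. Let $x$ have entries in $[0,1]$ and satisfy $\|Ax\|_\infty\le\Delta$, where $0<\Delta\le1$. Then
\[
\frac1K\sum_{B\text{ a code block}}x_B(1-x_B)\ \ge\ x_0^2\,\rho\,(1-\rho-\zeta)-O(\Delta),
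\]
where the implied constant depends only on $R$.
\end{lemma}

The proof, given in Appendix~\ref{app}, reads the variables $x_{v,a}$ as a random assignment.

\subsection{The Reduction}

\begin{theorem}\label{thm:red}
Fix a rational $\zeta\in(0,\frac1{20}]$, an integer $R\ge1/\zeta$ and a constant $C_0\ge1$. There is an integer $D_0\ge 1$ with the following property. Given a Label Cover instance with alphabet $[R]$ and integers $1\le\beta\le d\le n$ such that
\[
D\ge\max\{D_0,\,|E|^{1000}\},\qquad \beta\le C_0\sqrt D,
\]
one can sample pairs $(z,y)\in\{-1,1\}^N\times\{-1,1\}$ in time polynomial in $n$,\footnote{As usual, random choices are simulated by fair bits with exponentially small error, which we ignore.} from a distribution with these properties.
\begin{enumerate}
\item If the value is $1$, there is a set $G_i$ with $|G_i|\le d$ such that $z(G_i)=\beta y$ always holds.
\item If the value is at most $\zeta$, then $\adv(F,\tau)\le(1+10\zeta)\Gamma$ for all $F\subseteq N$ and $\tau\in\mathbb R$.
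\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, implied constants depend only on $\zeta$, $R$ and $C_0$, and $D$ is sufficiently large in terms of these.

\medskip\noindent\emph{The agents.}
Take $s:=\lceil RD/n\rceil$. Then $1\le s\le R-1$ and
\[
D/n\le\rho\le D/n+\zeta,\qquad \rho\ge1/R .
\]
Let $t$ be the largest even integer with $\rho Kt\le(1-2\zeta)D$. Since $K=O(D^{0.001})$, we have
\begin{equation}\label{eq:t}
t\ge D^{0.998},\qquad \rho Kt\ge(1-3\zeta)D .
\end{equation}
Give the anchor block $t+\beta$ agents and every other block $t$ agents, with all blocks disjoint. By \eqref{eq:count}, this uses at most $(1+\zeta)Kt+\beta\le(1-\zeta)n+\beta\le n$ agents. We identify each block with its set of agents.

\medskip\noindent\emph{The examples.}
Put $J:=\lceil0.51\log_2D\rceil$ and $h:=2\lceil D^{0.07}\rceil$. For every row $r$ of $A$ and every $u\in\{0,\dots,J-1\}$, create a \emph{panel} $(r,u)$. It has $h3^u$ \emph{seats} in each block $B$ with $A_{rB}\ne0$. The anchor block also has $\beta$ \emph{swing seats}. As $0.51\log_23<0.81$, the number of seats in any block is
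\begin{equation}\label{eq:seats}
O\bigl(|E|\,h\,3^J+\beta\bigr)=O(D^{0.89}),\quad\text{which is at most } D^{-0.1}t .
\end{equation}
An example is drawn as follows, with independent random choices.
\begin{enumerate}
\item In each block $B$, fill the seats with distinct agents of $B$, uniformly at random. Call the outcome the \emph{seating}, and let $U_B$ be the set of unseated agents of $B$. Its size is even.
\item Choose $y\in\{-1,1\}$ uniformly. Set $z_j=y$ for every agent $j$ in a swing seat.
\item For each panel $(r,u)$, choose a uniform sign $\epsilon_{r,u}$. Set $z_j=\epsilon_{r,u}A_{rB}$ for every member $j$ of that panel from block $B$.
\item In each $U_B$, set $z_j=1$ on a uniformly random half of the agents, and $z_j=-1$ on the other half.
\item Set $z_j=-1$ for all agents outside the blocks.
\end{enumerate}

\noindent\emph{Completeness.}
Suppose that $\Lambda$ satisfies every edge. Let $G_i$ be the union of the anchor block, the symbol blocks $(v,\Lambda(v))$, and the code blocks $(e,T,c)$ with $e=(v,w)$ and $\Lambda(w)\in T$. The indicator vector $x$ of this family of blocks satisfies \eqref{eq:E1}--\eqref{eq:E3}. Hence panel $(r,u)$ contributes $\epsilon_{r,u}h3^uA_rx=0$ to $z(G_i)$. Each $U_B$ also contributes $0$. Only the swing seats remain, so $z(G_i)=\beta y$. The family contains exactly $\rho K$ code blocks, and \eqref{eq:count} gives
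\[
|G_i|\le(1+\zeta)\rho Kt+\beta\le(1-\zeta)D+\beta\le d .
\]

\noindent\emph{Soundness.}
Suppose that the value is at most $\zeta$, and fix $(F,\tau)$. Put
\[
x_B:=\frac{|F\cap B|}{|B|},\qquad x'_B:=\frac{|F\cap U_B|}{|U_B|},\qquad \lambda:=x_0 .
\]
Let $H$ be the number of members of $F$ in swing seats, so that $\EE H=\beta\lambda$. Write $z(F)=yH+Z$. The pair $(H,Z)$ is independent of $y$. The accuracy is therefore $\frac12\PP[Z+H>\tau]+\frac12\PP[Z-H\le\tau]$, and so
\begin{equation}\label{eq:window}
\adv(F,\tau)=\tfrac12\PP[\mathcal W],\qquad\text{where } \mathcal W \text{ is the event } \tau-H<Z\le\tau+H .
\end{equation}
The seating determines $H$ and the parity of $Z$, since $Z\equiv|F|-H\pmod 2$. The interval in \eqref{eq:window} contains exactly $H$ integers of this parity.

Condition on the seating and on the panel signs. Then $Z$ is a constant plus $2S$, where $S$ counts the members of $F$ who receive $z_j=1$ in step~4. The variable $S$ is a sum of independent hypergeometric variables, so it is distributed as a Bernoulli sum. The conditional variance of $Z$ is
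\begin{equation}\label{eq:var}
\sigma_F^2:=\sum_B\frac{|U_B|^2}{|U_B|-1}\,x'_B(1-x'_B)\ \ge\ \sum_B|U_B|\,x'_B(1-x'_B),
\end{equation}
which depends only on the seating. The event $\mathcal W$ confines $S$ to $H$ consecutive integers, and $S$ has standard deviation $\sigma_F/2$. Whenever $\sigma_F\ge2$, Lemma~\ref{lem:bern}(a) thus gives
\begin{equation}\label{eq:cond}
\PP[\mathcal W\mid\text{seating}]\le2g(H/\sigma_F)+O(H/\sigma_F^2)=O(H/\sigma_F).
\end{equation}
Put $\Delta:=D^{-0.03}$. We distinguish three cases.

\medskip\noindent\emph{Case 1: $\lambda\le D^{-0.01}$.}
If $\lambda\le D^{-0.6}$, then $\PP[\mathcal W]\le\PP[H\ge1]\le\beta D^{-0.6}$. Otherwise, $\lambda t\ge D^{0.398}$. The set $U_0$ is a uniformly random subset of the anchor block, of a fixed size that is at least $t/2$. By \eqref{eq:tails}, we have $x'_0\in[\lambda/2,2\lambda]$ except with probability $e^{-D^{0.3}}$. When this holds, \eqref{eq:var} gives $\sigma_F^2\ge\lambda t/8$. By \eqref{eq:cond} and \eqref{eq:t},
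\[
\PP[\mathcal W]\le O\Bigl(\frac{\beta\lambda}{\sqrt{\lambda t}}\Bigr)+e^{-D^{0.3}}=O(\beta D^{-0.504}).
\]

\noindent\emph{Case 2: $|A_rx|>\Delta$ for some row $r$.}
Panel $(r,u)$ contributes $\epsilon_{r,u}P_u$ to $Z$, where
\[
P_u:=\sum_BA_{rB}\cdot\#\{\text{members of } F\cap B \text{ seated on panel } (r,u)\}.
\]
There are at most $R+1$ nonzero terms, and the count for block $B$ is hypergeometric with sample size $h3^u$ and mean $h3^ux_B$. Apply the first bound of \eqref{eq:tails} with $c=\Delta/(4R+4)$, and note that $h\Delta^2\ge D^{0.01}$. By a union bound, except with probability $e^{-\Omega(D^{0.01})}$,
\[
|P_u-h3^uA_rx|\le\tfrac14h3^u|A_rx|\qquad\text{for all } u<J .
\]
For such a seating and every $u$,
\[
|P_u|\ge\tfrac34h3^u|A_rx|>\tfrac58h3^u|A_rx|\ge\sum_{u'<u}|P_{u'}| .
\]
The $2^J$ signed sums $\sum_u\epsilon_{r,u}P_u$ are then all different. Conditioning on everything except these $J$ signs shows that $Z$ takes any given value with probability at most $2^{-J}\le D^{-0.51}$. Therefore
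\[
\PP[\mathcal W]\le D^{-0.51}\,\EE H+e^{-\Omega(D^{0.01})}=O(\beta D^{-0.51}).
\]

\noindent\emph{Case 3: $\lambda>D^{-0.01}$ and $\|Ax\|_\infty\le\Delta$.}
By \eqref{eq:seats}, every seating satisfies $|x'_B-x_B|\le D^{-0.1}$ and $|U_B|\ge(1-D^{-0.1})t$ for all $B$. Keep only the code blocks in \eqref{eq:var} and apply Lemma~\ref{lem:frac}. Since $\Delta\le D^{-0.01}\lambda^2$ and $\rho\ge1/R$,
\begin{align*}
\sigma_F^2&\ge Kt\bigl(\lambda^2\rho(1-\rho-\zeta)-O(\Delta)\bigr)
\ge\lambda^2\rho Kt\,(1-\rho-2\zeta)\\
&\ge\lambda^2(1-3\zeta)D\,(1-D/n-3\zeta)
\ge(1-9\zeta)\lambda^2\sigma_*^2=:\sigma_0^2 .
\end{align*}
The last step uses $1-D/n\ge\frac12$. In particular, $\sigma_0^2=\Omega(D^{0.98})$, so \eqref{eq:cond} applies to every seating. By \eqref{eq:window} and the concavity of $g$,
\begin{align*}
\adv(F,\tau)&\le\EE\,g(H/\sigma_0)+O(\beta\lambda/\sigma_0^2)
\le g(\beta\lambda/\sigma_0)+O(\beta D^{-0.99})\\
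&=g\Bigl(\frac{\beta}{\sigma_*\sqrt{1-9\zeta}}\Bigr)+O(\beta D^{-0.99})
\le(1+8\zeta)\Gamma+O(\beta D^{-0.99}).
\end{align*}
Here we used \eqref{eq:g} and the inequality $(1-9\zeta)^{-1/2}\le1+8\zeta$ for $\zeta\le\frac1{20}$.

\medskip
In all three cases, $\adv(F,\tau)\le(1+8\zeta)\Gamma+O(\beta D^{-0.504})$. Finally, \eqref{eq:g} and $\beta\le C_0\sqrt D$ give $\Gamma\ge\beta/(3C_0\sqrt D)$. The error term is thus at most $2\zeta\Gamma$ for large $D$.
\end{proof}

The reduction yields our main result.

\begin{theorem}\label{thm:hard}
Fix $\alpha,\xi\in(0,1)$. Let $d=d(n)$ and $\beta=\beta(n)$ be integers, computable in time polynomial in $n$, with $n^\alpha\le d\le n$ and $1\le\beta\le d$. Suppose that a learner runs in time polynomial in $n$ and that, for all sufficiently large $n$ and on every $(n,d,\beta)$-instance, it outputs with probability at least $\frac12$ a pair $(F,\tau)$ satisfying
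\[
\adv(F,\tau)\ge(1+\xi)\Bigl(\Phi(\beta/\sigma_*)-\tfrac12\Bigr).
\]
Then $\NP=\RP$.
\end{theorem}

\begin{proof}
We may assume that $\xi$ is rational. Let the guarantee hold for $n\ge n_0$. An $(n,d,\beta)$-instance always exists, and no advantage exceeds $\frac12$. Hence $(1+\xi)\Gamma\le\frac12$ for $n\ge n_0$, which forces $\beta\le C_0\sqrt D$ for a constant $C_0\ge1$ depending only on $\xi$.

Take $\zeta:=\xi/20$, an $R\ge1/\zeta$ for which the Label Cover gap problem is $\NP$-hard, and $D_0$ from Theorem~\ref{thm:red}. Given an instance of that problem, put
\[
n:=n_0+\bigl(2D_0|E|^{1000}\bigr)^{\lceil1/\alpha\rceil}.
\]
Since $D\ge n^\alpha/2$, Theorem~\ref{thm:red} applies. Run the learner on examples from its distribution, and reject if no hypothesis is produced within the time bound. Otherwise, estimate the advantage of the hypothesis to within $\xi\Gamma/8$, with failure probability at most $0.01$. As $\Gamma=\Omega(n^{-1/2})$, this takes $O(n)$ fresh examples. Accept if the estimate is at least $(1+3\xi/4)\Gamma$; an approximation of this threshold to within $\xi\Gamma/16$ suffices.

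If the value is $1$, then $z(G_i)=\beta y$ shows that the examples come from an $(n,d,\beta)$-instance. We then accept with probability at least $0.49$. If the value is at most $\zeta$, every hypothesis has advantage at most $(1+\xi/2)\Gamma$, and we accept with probability at most $0.01$. Repetition gives $\NP\subseteq\BPP$, which implies $\NP=\RP$ \cite{ko}.
\end{proof}

\begin{remark}
Some growth of $d$ is necessary, because exhaustive search is efficient for constant $d$. Under a stronger assumption, polylogarithmic growth is enough. A 3SAT formula with $\nu$ variables reduces to a Label Cover instance with at most $\nu^c$ edges, where $c$ depends on $\xi$. Taking $n=2^{\lceil\sqrt\nu\rceil}$ in the proof above shows that, if $d\ge(\log_2n)^{2000c}$, such a learner would decide 3SAT in randomised time $2^{O(\sqrt\nu)}$. This would contradict the randomised Exponential Time Hypothesis.
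\end{remark}

\section{An Optimal Algorithm for Majority Dynamics}\label{sec:alg}

We now attain the bound of Theorem~\ref{thm:hard}. Algorithm~\ref{alg} finds a fractional influencer set $x$ and rounds it randomly. When $\beta=1$, the advantage we seek has the same order as the error in the central limit theorem, so three effects need attention.

First, ties can cost a constant fraction of the advantage. We therefore analyse only sets of odd size. Second, the normal approximation needs a large variance, which we ensure by shrinking $x$ slightly before rounding. Third, the skewness of the rounded vote can shift its median by a constant. Here we use the fact that all entries of $\MM$ are $\pm1$. Every row then has the same variance, and the average skewness is linear in the column averages of $\MM$. Either the average skewness is negligible, or a set of at most one agent is already good enough.

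\begin{algorithm}[ht]
\caption{Damped rounding}\label{alg}
\textbf{Input:} A sample $(z^k,y_k)_{k=1}^m$ with matching transformation $\MM$, integers $d,\beta$, and $\delta\in(0,1)$.\\
\textbf{Output:} A set $F\subseteq N$ with $|F|\le d$.
\begin{algorithmic}[1]
\State Put $\eta:=1/\lceil\sqrt{\sigma_*}\,\rceil$ and $\mathcal C:=\{\emptyset\}\cup\{\{j\}:j\in N\}$.
\For{$p\in\{0,1\}$}
\State Find $x\in[0,1]^N$ with $\sum_jx_j\le d$ and $(\MM x)_k\ge\beta+py_k$ for all $k$, if one exists.
\If{$x$ was found}
\For{$\lceil n\ln(1/\delta)\rceil$ rounds}
\State Draw $F$ by including each $j$ independently with probability $(1-\eta)x_j$.
\State Add $F$ to $\mathcal C$ if $|F|\le d$.
\EndFor
\EndIf
\EndFor
\State \textbf{return} a set in $\mathcal C$ that maximises $\hadv$.
\end{algorithmic}
\end{algorithm}

Line~3 is a linear programme, so the running time is polynomial in $m$, $n$ and $\log(1/\delta)$.

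\subsection{Theoretical Guarantees}

\begin{proposition}\label{prop:sample}
There is an absolute constant $C$ such that the following holds whenever $\sigma_*\ge C$. On any sample from an $(n,d,\beta)$-instance, Algorithm~\ref{alg} returns with probability at least $1-\delta$ a set $F$ with
\[
\hadv(F)\ge\bigl(1-C\sigma_*^{-1/4}\bigr)\Gamma .
\]
\end{proposition}

\begin{proof}
Implied constants in this proof are absolute, and $\sigma_*$ is large. In particular, $\eta\le\frac12$ and $\eta=\Theta(\sigma_*^{-1/2})$. A bar denotes an average over $k$; for example, $\bar\MM_j$ is the average of column $j$.

\medskip\noindent\emph{Feasibility.}
Take $p\in\{0,1\}$ with $p\equiv|G_i|-\beta\pmod2$. Each $z^k(G_i)$ has the parity of $|G_i|$. By Definition~\ref{def:instance}, it is at least $\beta+p$ when $y_k=1$, and at most $p-\beta$ when $y_k=-1$. The indicator vector of $G_i$ is therefore feasible for this $p$. Let $x$ be the solution that the algorithm finds for it, and put $L:=\sum_jx_j$.

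\medskip\noindent\emph{Small sets.}
We have $\hadv(\emptyset)=-\bar y/2$ and $\hadv(\{j\})=\bar\MM_j/2$. If any of these is at least $\Gamma$, we are done. So assume that
\begin{equation}\label{eq:small}
\bar y>-2\Gamma,\qquad \bar\MM_j<2\Gamma\quad\text{for all } j .
\end{equation}
Averaging the constraints gives
\[
0\le\beta-2\Gamma\le\sum_j\bar\MM_jx_j\le2\Gamma L .
\]
This has two consequences. By \eqref{eq:g}, $L\ge\beta/(2\Gamma)-1\ge\sqrt{\pi/2}\,\sigma_*-1\ge\sigma_*$. Also, the positive terms of $\sum_j\bar\MM_jx_j$ outweigh the negative ones, so
\begin{equation}\label{eq:abs}
\sum_j|\bar\MM_j|\,x_j\le2\sum_j\max\{\bar\MM_j,0\}\,x_j\le4\Gamma L .
\end{equation}

\noindent\emph{Moments.}
Let $q_j:=(1-\eta)x_j$, let $F$ be one random set drawn in line~6, and put $S_k:=\sum_{j\in F}\MM_{kj}$. Each $S_k$ is a Bernoulli sum with the same parity as $|F|$. All the $S_k$ have the same variance $\sigma^2=\sum_jq_j(1-q_j)$. Writing $Q:=\sum_jq_j\le d$, we get
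\begin{equation}\label{eq:sigma}
\tfrac12\eta L\le\sigma^2\le Q-Q^2/n\le\sigma_*^2 .
\end{equation}
In particular, $1/\sigma=O(\sigma_*^{-1/4})$. The third central moment of $S_k$ is
\[
\kappa_{3,k}=\sum_j\MM_{kj}\,q_j(1-q_j)(1-2q_j).
\]
By \eqref{eq:abs} and \eqref{eq:sigma}, its average satisfies
\begin{equation}\label{eq:skew}
|\bar\kappa_3|\le\min\{\sigma^2,\,4\Gamma L\}\le\sigma^2\min\{1,\,8\Gamma/\eta\}.
\end{equation}

\noindent\emph{The expected advantage.}
The mean of $S_k$ is at least $\mu_k:=(1-\eta)(\beta+py_k)$. Subtract a nonnegative even integer from $S_k$ so that its mean lies in $[\mu_k,\mu_k+2)$. This preserves the parity and the central moments, and cannot increase the sign. Put $a:=(1-\eta)\beta/\sigma$. The new mean, divided by $\sigma$, is within $3/\sigma$ of $a$. We apply Lemma~\ref{lem:bern}(b). As $g$ is increasing and $\varphi'$ and $\varphi'''$ are bounded, it gives
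\[
\EE\bigl[\sgn(S_k)\,\Ind{|F|\text{ odd}}\bigr]\ge g(a)+\frac{p(1-\eta)\varphi(a)}{\sigma}\,y_k+\frac{\varphi''(a)}{6\sigma^3}\,\kappa_{3,k}-O(\sigma^{-2}).
\]
The coefficients of $y_k$ and $\kappa_{3,k}$ do not depend on $k$, and the first is nonnegative. Average over $k$ and use \eqref{eq:odd}, \eqref{eq:small} and \eqref{eq:skew}:
\begin{equation}\label{eq:avg}
2\,\EE\bigl[\hadv(F)\,\Ind{|F|\text{ odd}}\bigr]\ge g(a)-O\Bigl(\frac{\min\{1,\Gamma/\eta\}}{\sigma}+\frac1{\sigma^2}\Bigr).
\end{equation}
The error term is $O(1/\sigma)=O(\sigma_*^{-1/4})$. It is also $O(\sigma_*^{-1/4})\,\beta/\sigma$, because $\Gamma/\eta=O(\beta\sigma_*^{-1/2})$ and $\beta\ge1$. By \eqref{eq:g} and \eqref{eq:sigma}, we have $g(a)\ge\frac16\min\{1,\beta/\sigma\}$ and $g(a)\ge(1-\eta)\Gamma$. The right-hand side of \eqref{eq:avg} is therefore at least
\[
\bigl(1-O(\sigma_*^{-1/4})\bigr)g(a)\ge\bigl(1-O(\sigma_*^{-1/4})\bigr)\Gamma .
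\]

\noindent\emph{Finding a good set.}
Since $\EE|F|\le(1-\eta)d$ and $d\ge\sigma_*^2$, Bernstein's inequality gives $\PP[|F|>d]\le e^{-\eta^2d/3}=e^{-\Omega(\sigma_*)}$. Let $\mathcal E$ be the event that $|F|$ is odd and at most $d$. By Lemma~\ref{lem:bern}(b), $|\PP[\mathcal E]-\frac12|\le e^{-\Omega(\sqrt{\sigma_*})}$. As $\Gamma\ge1/(3\sigma_*)$, these exponentially small terms are negligible, and
\[
\EE\bigl[\hadv(F)\mid\mathcal E\bigr]\ge\bigl(1-C'\sigma_*^{-1/4}\bigr)\Gamma
\]
for an absolute constant $C'$. Since $\hadv\le\frac12$, the inequality $\hadv(F)\ge(1-(C'+1)\sigma_*^{-1/4})\Gamma$ has conditional probability at least $2\sigma_*^{-1/4}\Gamma\ge\frac23\sigma_*^{-5/4}$. Each round thus adds such a set to $\mathcal C$ with probability at least $\frac14\sigma_*^{-5/4}\ge1/n$. All rounds fail with probability at most $\delta$.
\end{proof}

\begin{theorem}\label{thm:learner}
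For every $\xi\in(0,1)$ there is a constant $D_1$ with the following property. On every $(n,d,\beta)$-instance with $D\ge D_1$, a learner using $O\bigl(\xi^{-2}n(n+\log(1/\delta))\bigr)$ examples and polynomial time outputs, with probability at least $1-\delta$, a set $F$ such that
\[
|F|\le d\qquad\text{and}\qquad\adv(F)\ge(1-\xi)\Bigl(\Phi(\beta/\sigma_*)-\tfrac12\Bigr).
\]
\end{theorem}

\begin{proof}
We have $\Gamma=\Omega(n^{-1/2})$. By Hoeffding's inequality and a union bound over the $2^n$ sets, a sample of the stated size satisfies $|\hadv(F)-\adv(F)|\le\xi\Gamma/2$ for all $F$, except with probability $\delta/2$. Run Algorithm~\ref{alg} on it with confidence parameter $\delta/2$. Choose $D_1$ so that Proposition~\ref{prop:sample} applies and $C\sigma_*^{-1/4}\le\xi/2$.
\end{proof}

We call $\gamma(n)$ the \emph{optimal advantage} if, for every fixed $\xi>0$, some polynomial-time learner of influencer sets guarantees $(1-\xi)\gamma(n)$ for all large $n$, and none guarantees $(1+\xi)\gamma(n)$. Theorems~\ref{thm:hard} and~\ref{thm:learner}, together with $g(a)\sim a/\sqrt{2\pi}$ as $a\to0$, give the following.

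\begin{cor}
Assume $\NP\ne\RP$, and let $d$ and $\beta$ be as in Theorem~\ref{thm:hard}. The optimal advantage on $(n,d,\beta)$-instances is $\Gamma$. In particular, it is
\begin{enumerate}
\item $\sqrt{2/(\pi n)}$ when nothing is promised about the network or the distribution;
\item $1/\sqrt{2\pi d}$ when $\beta=1$ and $n^\alpha\le d=o(n)$;
\item $\Phi(2c)-\frac12$ when $d=n$ and $\beta=\lceil c\sqrt n\,\rceil$ for a fixed rational $c>0$.
\end{enumerate}
\end{cor}

\begin{remark}
The threshold also governs the problem of fitting a given sample. Suppose that a polynomial-time procedure achieved $\hadv(F)\ge(1+\xi)\Gamma$ on every sample from an $(n,d,\beta)$-instance. The union bound in the proof of Theorem~\ref{thm:learner} would turn it into a learner with advantage $(1+\xi/2)\Gamma$, and Theorem~\ref{thm:hard} would give $\NP=\RP$.
\end{remark}

\section{Discussion}\label{sec:disc}

We have found the accuracy to which an influencer set can be efficiently learned from majority dynamics, including the leading constant of the advantage. Without a promise on the data, an efficient learner can barely improve on guessing. With a promised lead, a fixed error $\varepsilon<\frac12$ becomes attainable as the ratio $\beta/\sigma_*$ passes $\Phi^{-1}(1-\varepsilon)$.

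These results are asymptotic and concern worst-case distributions. They are compatible with the good performance of the \texttt{Waterfall} heuristic on random instances reported in \cite{source}. It would be useful to identify natural distributions on which a heuristic of that kind provably succeeds. Other open questions are the optimal advantage for very slowly growing $d$, and the way the threshold moves when the learner may give its influencers small integer weights.

\appendix
\section{Full Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
Write $S-\mu=\sum_j(X_j-q_j)$, where $X_j$ is Bernoulli with mean $q_j$ and variance $v_j=q_j(1-q_j)\le\frac14$. The third and fourth absolute central moments of $X_j$ are at most $v_j$. In particular, $|\kappa_3|\le\sigma^2$.

Let $\psi_j(\theta):=\EE e^{\mathrm i\theta(X_j-q_j)}$ and $\psi:=\prod_j\psi_j$. Since $|\psi_j(\theta)|^2=1-2v_j(1-\cos\theta)$, we have
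\begin{equation}\label{eq:decay}
|\psi_j(\theta)|\le e^{-v_j(1-\cos\theta)},\qquad |\psi(\theta)|\le e^{-\sigma^2\theta^2/5}\quad\text{for } |\theta|\le\pi .
\end{equation}
For $|\theta|\le1$, Taylor's theorem gives $|\psi_j(\theta)-1|\le v_j\theta^2/2\le\frac18$ and
\[
\log\psi_j(\theta)=-\tfrac12v_j\theta^2-\tfrac{\mathrm i}6\theta^3\,\EE(X_j-q_j)^3+O(v_j\theta^4).
\]
Put $\theta_0:=\sigma^{-1/2}\le1$. For $|\theta|\le\theta_0$ we have $\sigma^2\theta^4\le1$, so summing over $j$ and exponentiating yields
\begin{equation}\label{eq:expand}
\psi(\theta)=e^{-\sigma^2\theta^2/2}\Bigl(1-\tfrac{\mathrm i}6\kappa_3\theta^3+O(\sigma^2\theta^4+\sigma^4\theta^6)\Bigr).
\end{equation}

\noindent\emph{Part (a).}
By \eqref{eq:decay} and \eqref{eq:expand}, the $L^1(\mathbb R)$ distance between $\psi(\theta)\Ind{|\theta|\le\pi}$ and $e^{-\sigma^2\theta^2/2}$ is $O(\sigma^{-2})$. Fourier inversion then gives, for every integer $k$,
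\[
\PP[S=k]=\frac1\sigma\varphi\Bigl(\frac{k-\mu}\sigma\Bigr)+O(\sigma^{-2})
=\int_{k-1/2}^{k+1/2}\frac1\sigma\varphi\Bigl(\frac{u-\mu}\sigma\Bigr)\,du+O(\sigma^{-2}).
\]
Sum over $k\in I$. Among intervals of length $H$, the one centred at $\mu$ has the largest Gaussian measure, namely $2g(H/(2\sigma))$.

\medskip\noindent\emph{Part (b).}
Let $\chi(\theta):=\EE e^{\mathrm i\theta S}=e^{\mathrm i\mu\theta}\psi(\theta)$. The parity estimate follows from $\PP[S\text{ odd}]=(1-\chi(\pi))/2$ and the first bound in \eqref{eq:decay}.

Suppose first that $|\mu|>\sigma^2$. By Chebyshev's inequality, $S$ has the sign of $\mu$ except with probability $\sigma^{-2}$. Also $|\mu/\sigma|>\sigma$. Both sides of the claimed formula therefore equal $\frac12\sgn\mu+O(\sigma^{-2})$.

Now let $|\mu|\le\sigma^2$. For every integer $k$,
\[
\frac1\pi\int_0^\pi\frac{\sin k\theta}{\sin\theta}\,d\theta=\sgn(k)\,\Ind{k\text{ odd}} .
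\]
This is clear for $k=0,1$. It extends to $k\ge2$ because $\sin(k+2)\theta-\sin k\theta=2\cos((k+1)\theta)\sin\theta$, and to negative $k$ by symmetry. Hence
\begin{equation}\label{eq:integral}
\EE\bigl[\sgn(S)\,\Ind{S\text{ odd}}\bigr]=\frac1\pi\int_0^\pi\frac{\operatorname{Im}\chi(\theta)}{\sin\theta}\,d\theta .
\end{equation}

On $[\pi/2,\pi]$, the product rule, the bound $|\psi_j'|\le\EE|X_j-q_j|=2v_j$ and \eqref{eq:decay} give
\[
|\chi'(\theta)|\le(|\mu|+2\sigma^2)\,e^{1/4-\sigma^2}.
\]
Since $\operatorname{Im}\chi(\pi)=0$ and $\sin\theta\ge\frac2\pi(\pi-\theta)$, this range contributes $O(\sigma^2e^{-\sigma^2})$ to \eqref{eq:integral}. By \eqref{eq:decay}, the range $[\theta_0,\pi/2]$ contributes $O(\sqrt\sigma\,e^{-\sigma/5})$. Both terms are $O(\sigma^{-2})$.

On $(0,\theta_0]$, use $1/\sin\theta=1/\theta+O(\theta)$ together with \eqref{eq:decay} and \eqref{eq:expand}. The integrand equals
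\[
e^{-\sigma^2\theta^2/2}\Bigl(\frac{\sin\mu\theta}{\theta}-\frac{\kappa_3}{6}\theta^2\cos\mu\theta\Bigr)+O\Bigl(e^{-\sigma^2\theta^2/5}\,(\theta+\sigma^2\theta^3+\sigma^4\theta^5)\Bigr).
\]
The error term integrates to $O(\sigma^{-2})$. Extending the integral of the main term to $(0,\infty)$ also costs $O(\sigma^{-2})$. To finish, substitute $u=\sigma\theta$ and use the identities
\[
\frac1\pi\int_0^\infty e^{-u^2/2}\,\frac{\sin au}{u}\,du=g(a),\qquad
\frac1\pi\int_0^\infty e^{-u^2/2}\,u^2\cos au\,du=-\varphi''(a)
\]
with $a=\mu/\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frac}]
Put $\lambda:=x_0$. Independently for each vertex $v$, choose the symbol $a$ with probability $x_{v,a}/(\lambda+\Delta)$. By \eqref{eq:E1}, these probabilities sum to at most $1$; with the remaining probability, choose the symbol $1$. The expected fraction of satisfied edges is at most $\zeta$. Thus, for a uniformly random edge $e=(v,w)$,
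\[
\EE_e\sum_ax_{v,a}\,x_{w,\pi_e(a)}\le\zeta(\lambda+\Delta)^2=\zeta\lambda^2+O(\Delta).
\]
Grouping the terms by $b=\pi_e(a)$ and using \eqref{eq:E2}, we obtain
\begin{equation}\label{eq:l2}
\EE_e\sum_bx_{w,b}^2\le\zeta\lambda^2+O(\Delta).
\end{equation}
A uniformly random $s$-element set $T$ contains a given symbol with probability $\rho$. It contains two given symbols with probability $\frac{s(s-1)}{R(R-1)}\le\rho^2$. For a uniformly random code block $B$, equations \eqref{eq:E1} and \eqref{eq:E3} and the bound \eqref{eq:l2} therefore give
\begin{align*}
\EE\,x_B&=\rho\lambda+O(\Delta),\\
\EE\,x_B^2&\le\rho\,\EE_e\sum_bx_{w,b}^2+\rho^2\,\EE_e\Bigl(\sum_bx_{w,b}\Bigr)^2+O(\Delta)\le\rho\lambda^2(\zeta+\rho)+O(\Delta).
\end{align*}
Subtracting the second line from the first and using $\lambda\ge\lambda^2$ proves the lemma.
\end{proof}

\end{document}
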